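\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\title{The smallest eigenvalue of heat-bath Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat-bath chains are known to be positive semidefinite. We ask for the value
of their smallest eigenvalue. For each fixed $q\geq 4$, we prove that
estimating it to inverse-polynomial additive accuracy is QMA-complete for the
single-site chain on proper $q$-colourings, on graphs whose maximum degree is
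at most a large constant. The same holds for list colourings with lists of
size at most three, and there the chain may be assumed to be ergodic and
rapidly mixing. For bounded degree, the problem is in AM if the lists have size
at most two, or if $q=3$ and the graph is connected and of even order. We also
find the multiplicity of the eigenvalue zero for the heat-bath chain on
contingency tables.
\end{abstract}

\section{Definitions and our main result}\label{s:main}

Let $\pi$ be a positive probability distribution on a finite set $\Omega$. For
each $a$ in a finite set $\mathcal{L}$, fix a partition of $\Omega$ into
\emph{blocks}, and let $P_a$ be the stochastic matrix which resamples the
current state from $\pi$ restricted to its block. A \emph{heat-bath chain} has
transition matrix $P=\sum_a\rho(a)P_a$, where $\rho$ is a probability
distribution on $\mathcal{L}$, which we take to be positive.

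Dyer, Greenhill and Ullrich~\cite{DGU} proved that the smallest eigenvalue
$\lmin$ of $P$ is nonnegative, so it can be ignored when bounding the mixing
time. When is their bound attained, and how large is $\lmin$ when it is not?
The first question concerns only the partitions.

\begin{lemma}\label{l:kernel}
The multiplicity of $0$ as an eigenvalue of $P$ equals the dimension of the
space of functions $f\colon\Omega\to\R$ which sum to zero on every block of
every partition.
\end{lemma}

\begin{proof}
The matrix $P$ is self-adjoint with respect to $\pi$, and for all
$h\colon\Omega\to\R$,
\[
\sum_{x\in\Omega}\pi(x)h(x)(Ph)(x)
=\sum_{a\in\mathcal{L}}\rho(a)\sum_B\frac{1}{\pi(B)}
\Bigl(\sum_{x\in B}\pi(x)h(x)\Bigr)^2,
\]
where $B$ runs over the blocks of partition $a$. So $Ph=0$ if and only if
$f=\pi h$ sums to zero on every block.
\end{proof}

We study the second question for the Glauber dynamics on colourings. Let
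$G=(V,E)$ be a graph on $n$ vertices, with a list $\Lambda(v)$ of colours at
each vertex. Let $\Omega$ be the set of proper colourings from these lists, and
let $\pi$ be uniform. The \emph{colouring chain} has transition matrix
\[ P=\frac1n\sum_{v\in V}P_v, \]
where $P_v$ gives $v$ a uniformly random colour from those in $\Lambda(v)$
which no neighbour uses. Proper $q$-colourings are the case where every list is
$\{1,\ldots,q\}$. Each $P_v$ is an orthogonal projection of $\R^\Omega$, with
its standard inner product, and
\begin{equation}\label{commute}
P_uP_v=P_vP_u\quad\text{whenever $u$ and $v$ are not adjacent.}
\end{equation}

\begin{definition}
An instance of \textsc{Smallest Eigenvalue} consists of a graph with lists, one
element of $\Omega$, a rational number $t$, and a positive integer $p$ written
in unary. The task is to decide whether the colouring chain has $\lmin\leq t$
or $\lmin\geq t+1/p$, given that one of these holds. \hfill$\diamond$
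\end{definition}

Recall that QMA is the class of promise problems with quantum proofs which a
quantum computer can check in polynomial time, with bounded error~\cite{KSV}.
It is not believed to be contained in the classical Arthur--Merlin class AM.

\begin{theorem}\label{t:main}
\leavevmode
\begin{itemize}
\item[\emph{(i)}] There is a constant $\Delta$ such that \textsc{Smallest
Eigenvalue} is QMA-complete for graphs of maximum degree at most $\Delta$, with
lists of two or three colours from $\{1,2,3,4\}$. It remains so for instances
where the chain is ergodic with mixing time at most $n^2(\log n)^{O(1)}$.
\item[\emph{(ii)}] For each $q\geq4$ there is a constant $\Delta_q$ such that
the problem is QMA-complete for proper $q$-colourings of connected graphs of
even order and maximum degree at most $\Delta_q$.
\item[\emph{(iii)}] For any fixed bound on the degree, the problem is in AM for
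lists of size at most two, and for proper $3$-colourings of connected graphs of
even order.
\end{itemize}
\end{theorem}

So finding $\lmin$ can be as hard as finding the ground energy of a quantum
system, even for an unweighted model from which the chain samples efficiently.
By (iii), neither the list size in (i) nor the number of colours in (ii) can be
reduced unless $\mathrm{QMA}\subseteq\mathrm{AM}$. The chains which we construct
for (ii) are reducible. They have $q!$ communicating classes, which differ only
by renaming colours, and each is a slowed copy of a chain from (i). Our degree
bounds are very large, and we have not tried to optimise them.

Section~\ref{s:applications} gives two applications of Lemma~\ref{l:kernel}.
In Section~\ref{s:transfer} we transfer the whole spectrum of a quantum
Hamiltonian to the bottom of the spectrum of a colouring chain.
Theorem~\ref{t:main} is proved in Section~\ref{s:complexity}.

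\subsection{Relation to earlier work}

Work on $\lmin$ for sampling chains has mostly aimed at lower bounds, as
in~\cite{DGU,greenhill}. The complexity of estimating convergence times was
studied in~\cite{BBM}.

The closest result to ours is due to Jordan, Gosset and Love~\cite{JGL}, who
proved that estimating the smallest eigenvalue of a $3$-local symmetric
stochastic matrix is QMA-complete. Their matrices are weighted sums of
permutation matrices, designed from the Hamiltonian to be encoded. Childs,
Gosset and Webb~\cite{CGW} proved the same for adjacency matrices of sparse
graphs described by circuits. In Theorem~\ref{t:main}(ii) the update rule and
the model are fixed, there are no weights, and only the graph may be chosen.
For a hardness result of a similar kind about a different operator, the
Laplacian of an unweighted clique complex, see~\cite{hayakawa}.

We borrow paths of vertices with two-element lists, and the use of frozen
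vertices to impose lists, from Bonsma and Cereceda~\cite{BC}. They proved that
reachability between $4$-colourings is PSPACE-complete, whereas for
$3$-colourings it is in P~\cite{CHJ}. Obtaining an interaction from a
perturbation series is a standard idea in Hamiltonian complexity~\cite{KKR,OT}.
It normally needs terms of very different strengths, while our terms $P_v$ all
have norm one. We obtain a small parameter from the decay of an eigenvector
along a path. The larger, unwanted interactions are then cancelled exactly,
using the symmetry between three colours.

\section{Two applications}\label{s:applications}

\subsection{Application: zero eigenvalues of the colouring chain}

\begin{corollary}
If $|\Lambda(v)|\geq\deg(v)+2$ for all $v$ then $\lmin=0$. If
$|\Lambda(v)|\leq3$ for all $v$ then we can decide in polynomial time whether
$\lmin=0$.
\end{corollary}

\begin{proof}
Extend functions on $\Omega$ by zero to $\prod_v\Lambda(v)$, and let $W_v$ be
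the space of vectors in $\R^{\Lambda(v)}$ with sum zero. By
Lemma~\ref{l:kernel}, we have $\lmin=0$ if and only if some nonzero
$f\in\bigotimes_vW_v$ vanishes on all improper colourings.

For the first statement, treat colours as distinct real numbers, orient the
edges, and weight the graph polynomial~\cite{AT} as follows:
\[
f(x)=\prod_{uv\in E}(x_u-x_v)\;\prod_{v\in V}\;
\prod_{c\in\Lambda(v)\setminus\{x_v\}}(x_v-c)^{-1}.
\]
The support of $f$ is $\Omega$. The sum of $f$ over $x_v$ is a divided
difference of order $|\Lambda(v)|-1$ of a polynomial of degree at most
$\deg(v)$, so it is zero.

For the second statement, each $W_v$ has dimension at most two. The vanishing
of $f$ when $x_u=x_v=c$ is a rational linear constraint on the factor
$W_u\otimes W_v$. So we have an instance of quantum $2$-SAT on qubits, which
Bravyi~\cite{bravyi} showed to be solvable in polynomial time.
\end{proof}

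\subsection{Application: zero eigenvalues of the contingency chain}

Here $\Omega$ is the set of $m\times n$ nonnegative integer matrices with row
sums $r_i$ and column sums $c_j$, where $m,n\geq2$ and $\sum_ir_i=\sum_jc_j$.
The \emph{contingency chain}~\cite{DG} picks two rows and two columns at
random, and resamples their four common entries uniformly, given the others.

\begin{corollary}
The multiplicity of $0$ as an eigenvalue of the contingency chain is the number
of tables with row sums $r_i-(m-1)\binom n2$ and column sums
$c_j-(n-1)\binom m2$. In particular, $\lmin=0$ if and only if all of these
numbers are nonnegative.
\end{corollary}

\begin{proof}
We use a divisibility argument from discrete tomography~\cite{HT}. Associate
with $f$ the polynomial $\sum_{x\in\Omega}f(x)\prod_{i,j}z_{ij}^{x_{ij}}$. A
block for rows $i,i'$ and columns $j,j'$ is an arithmetic progression of tables.
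The differences between monomials of consecutive tables are precisely the
monomial multiples of the minor $z_{ij}z_{i'j'}-z_{ij'}z_{i'j}$ which have the
given row and column degrees. Hence $f$ sums to zero on all of these blocks if
and only if the minor divides its polynomial.

The minors are irreducible and no two are proportional. So the space in
Lemma~\ref{l:kernel} consists of the multiples of their product which have the
given degrees. That product has degree $(m-1)\binom n2$ in each row and
$(n-1)\binom m2$ in each column.
\end{proof}

\section{A transfer result for the smallest eigenvalues}\label{s:transfer}

Write $\mu_1(A)\leq\mu_2(A)\leq\cdots$ for the eigenvalues of a symmetric
operator $A$. Let $A^+$ be its pseudoinverse, and write $A\preceq B$ if $B-A$
is positive semidefinite.

Our qubit is the plane $W$ of vectors in $\R^{\{1,2,3\}}$ with sum zero. Let
$Z_a$ be the reflection of $W$ which exchanges the two coordinates other than
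$a$. Then $Z_1+Z_2+Z_3=0$, and in a suitable orthonormal basis
\begin{equation}\label{pauli}
2Z_1-Z_2-Z_3=3Z,\qquad Z_2-Z_3=\sqrt3\,X,
\end{equation}
where $X$ and $Z$ are the Pauli matrices.

A \emph{standard term} is an operator on $W^{\otimes N}$ which is, up to sign,
a product of seven factors acting on distinct qubits, each equal to $3Z$ or
$\sqrt3X$. A \emph{standard Hamiltonian of degree $d$} is a sum of standard
terms, repeats allowed, in which each qubit occurs in at least one and at most
$d$ terms.

\begin{theorem}\label{t:transfer}
Fix $d$. Let $A$ be a standard Hamiltonian of degree $d$ with $m$ terms on $N$
qubits, and let $0<\eta\leq\frac12$. In time polynomial in $m/\eta$ we can
construct a graph on $n\geq m$ vertices, with lists and one proper colouring,
such that the following hold.
\begin{itemize}
\item[\emph{(a)}] The maximum degree is bounded in terms of $d$, and each list
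has two or three colours from $\{1,2,3,4\}$.
\item[\emph{(b)}] There are real numbers $\alpha$ and
$\gamma\geq(\eta/m)^{O(1)}$ such that
\[
|\,n\mu_i(P)-\alpha-\gamma\mu_i(A)\,|\leq\eta\gamma
\qquad\text{for } i=1,\ldots,2^N.
\]
Both can be computed to within $1/p$ in time polynomial in $pm/\eta$.
\item[\emph{(c)}] The colouring chain is ergodic, with spectral gap at least
$n^{-1}(\log(2m/\eta))^{-O(1)}$.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. It uses an integer $K\geq48$,
which will be a large constant depending only on $d$, and an integer
$\ell\geq2$, which will be of order $\log(2m/\eta)$.

\subsection{The construction}

Take one vertex for each qubit, with list $\{1,2,3\}$, and call these vertices
\emph{terminals}. They are not adjacent to each other.

Given terminals $u_1,\ldots,u_7$ and $a_1,\ldots,a_7\in\{1,2,3\}$, choose
colours $b_{-1},b_0,\ldots,b_{\ell+21}$ from $\{1,2,3,4\}$ such that any three
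consecutive colours are distinct and
\[ b_{\ell+3j-1}=a_j,\qquad b_{\ell+3j}=4\qquad(j=1,\ldots,7). \]
To do this, take $b_{\ell+3j-2}\in\{1,2,3\}\setminus\{a_{j-1},a_j\}$ for
$j\geq2$, and then choose $b_{\ell+1},b_\ell,\ldots$ greedily. A \emph{broom of
type $(a_1,\ldots,a_7)$} consists of a path $w_1,\ldots,w_{\ell+21}$ and $K$
leaves adjacent to $w_1$. The vertex $w_{\ell+3j}$ is joined to $u_j$, for
$j=1,\ldots,7$.

Give $w_i$ the list $\{b_{i-1},b_i\}$. Say that $w_i$ is \emph{on} if it has
colour $b_{i-1}$, and \emph{off} otherwise. Each leaf is treated as a copy of
$w_0$. The broom imposes exactly the following constraints:
\begin{itemize}
\item[(I)] $w_1$ is on only if all leaves are on, and $w_{i+1}$ is on only if
$w_i$ is on;
\item[(II)] $w_{\ell+3j}$ is on only if $u_j$ does not have colour $a_j$.
\end{itemize}
The \emph{height} of the broom is the number of path vertices which are on. Its
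\emph{head} consists of the leaves and $w_1,\ldots,w_\ell$, and the other $21$
vertices form its \emph{tail}.

By (\ref{pauli}), each term of $A$ has the form
$\pm\bigotimes_{j=1}^7\sum_ac_j(a)Z_a$, where each $c_j$ is $(2,-1,-1)$ or
$(0,1,-1)$. To the terminals of this term we attach
\begin{equation}\label{mult}
2^7\pm\prod_{j=1}^7c_j(a_j)
\end{equation}
disjoint brooms of type $(a_1,\ldots,a_7)$, for each of the $3^7$ types. There
are $M=6^7m$ brooms in all. Part (a) is clear, and turning every broom vertex
off gives a proper colouring, whatever the colours of the terminals.

\subsection{The head of a broom}

Put $Q_i=I-P_{w_i}$. Then $\ip f{Q_if}=\frac12\sum(f(x)-f(y))^2$, where the sum
is over unordered pairs of colourings which differ only at $w_i$. The two
colourings in such a pair have heights $i-1$ and $i$.

When $w_{\ell+1}$ is off, the head has $2^K$ states of height $0$, and one state
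of each height $1,\ldots,\ell$. Number the states in which all leaves are on by
their heights $0,\ldots,\ell$, and let $e_0,\ldots,e_\ell$ be their unit
vectors. On functions of the state of the head, define
\[ B=\sum_{\text{leaves }y}P_y,\qquad F=\sum_{i=1}^\ell Q_i. \]

\begin{lemma}\label{l:head}
The smallest eigenvalue of $B-F$ is $-\theta$, where $0<\theta\leq2$. It is
simple, and all other eigenvalues are at least $\frac12$. If $\psi$ is a
corresponding unit eigenvector then $\eps=|\psi_\ell|$ satisfies
\[ 2^{-K}(3K)^{-\ell}\leq\eps\leq K^{-\ell}. \]
\end{lemma}

\begin{proof}
Since $F$ is half the Laplacian of a path, we have
$\ip f{Ff}\leq2\sum_{i=0}^\ell f_i^2$. Hence $\theta\leq2$.

At positive heights the leaves cannot move, so $B=KI$ there. At height $0$ the
leaves are independent. There $B$ has integer eigenvalues, and its kernel is
spanned by the normalised parity function $s$. As
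$\ip s{(B-F)s}=-2^{-K-1}$, we have $\theta\geq2^{-K-1}$.

The spectral measure of $B$ at $e_0$ is the law of a binomial random variable
$Y$ with parameters $K$ and $\frac12$. So
$\ip{e_0}{B^+e_0}\leq\E[2/(Y+1)]\leq4/K$. By Cauchy--Schwarz, every $f\perp s$
satisfies $\sum_{i=0}^\ell f_i^2\leq\frac4K\ip f{Bf}$, and therefore
\[ \ip f{(B-F)f}\geq(1-8/K)\ip f{Bf}\geq\tfrac12\|f\|^2. \]
This proves the statements about eigenvalues.

With the convention $\psi_{\ell+1}=\psi_\ell$, the eigenvector satisfies
\[ \psi_{i-1}=-2(K+\theta-1)\psi_i-\psi_{i+1}\qquad(i=1,\ldots,\ell). \]
Downward induction gives $K|\psi_i|\leq|\psi_{i-1}|\leq3K|\psi_i|$. Finally,
$2^{-K-1}\leq\theta\leq\ip\psi{F\psi}\leq4\psi_0^2$, so
$2^{-K}\leq|\psi_0|\leq1$.
\end{proof}

Now return to $\R^\Omega$. For a broom $g$, define
\[
D_g=\sum_{\text{leaves }y}P_y-\sum_{i=1}^\ell Q_i+\theta I,
\qquad T_g=\sum_{i=\ell+1}^{\ell+21}Q_i.
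\]
Then $D_g$ acts on the head as $B-F+\theta I$ when $w_{\ell+1}$ is off, and as
the scalar $\kappa=K+\theta$ otherwise. With $u$ running over the terminals, put
\[ H=\sum_uP_u+\sum_gD_g,\qquad L=H-\sum_gT_g, \]
so that
\begin{equation}\label{split}
nP=L+M(\ell+21-\theta)I.
\end{equation}
The summands of $H$ are positive semidefinite, and they commute by
(\ref{commute}). Hence all nonzero eigenvalues of $H$ are at least $\frac12$.
On the kernel of $H$, every tail is off and every head is in the state $\psi$.
So this kernel is $W^{\otimes N}\otimes\psi^{\otimes M}$, which we identify with
$W^{\otimes N}$. Let $\Pi$ be the orthogonal projection onto it, and let
$R=H^+$.

The operator $T_g$ does not have small norm, but it acts only where $\psi$ is
small and $H$ is large. To express this, let $C_g$ be multiplication by the
indicator that $g$ has height at least $\ell$. Then
\begin{equation}\label{basic}
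T_g=C_gT_gC_g,\qquad 0\preceq T_g\preceq2C_g,\qquad
\|C_gf\|=\eps\|f\|\ \text{ for } f\in\ker D_g.
\end{equation}

\begin{lemma}\label{l:small}
We have $\|RC_g\|\leq3/K$. If $M\eps\leq\frac18$ then
$\ip f{Lf}\geq\frac14\|f\|^2$ whenever $\Pi f=0$.
\end{lemma}

\begin{proof}
We have $\|(D_g-\kappa I)C_g\|=\|Fe_\ell\|\leq1$ and $\|R\|\leq2$. Also
$\|RD_g\|\leq1$, since $D_g$ commutes with $H$ and $0\preceq D_g\preceq H$. The
first statement now follows from
\[ \kappa RC_g=RD_gC_g-R(D_g-\kappa I)C_g. \]
The same argument gives $\|D_g^+C_g\|\leq3/K$, so
$\|C_gf\|^2\leq\frac3K\ip f{D_gf}$ for $f\perp\ker D_g$. Splitting a general $f$
along $\ker D_g$ and using (\ref{basic}), we obtain
$T_g\preceq4\eps^2I+\frac{12}KD_g$. Since $K\geq48$, this gives
$L\succeq\frac34H-4M\eps^2I$, which implies the second statement.
\end{proof}

\subsection{The interaction produced by one broom}

Define an operator on $W^{\otimes N}$ by
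\begin{equation}\label{series}
S_g=-\sum_{k\geq0}\Pi\,T_g(RT_g)^k\,\Pi.
\end{equation}
Each summand is positive semidefinite. By (\ref{basic}) and
Lemma~\ref{l:small}, the $k$th has norm at most $2\eps^2(6/K)^k$. Hence
$S_g\preceq0$ and $\|S_g\|\leq4\eps^2$.

\begin{lemma}\label{l:one}
Let $g$ have terminals $u_1,\ldots,u_7$ and type $(a_1,\ldots,a_7)$, and write
$Z_a^{u}$ for $Z_a$ acting on qubit $u$. Then
\[ S_g=\sum_{J\subseteq\{1,\ldots,7\}}\gamma_J\prod_{j\in J}Z_{a_j}^{u_j}, \]
where $\gamma_J$ depends only on $J$, $K$ and $\ell$. The coefficient
$\gamma=\gamma_{\{1,\ldots,7\}}$ satisfies
\[ \gamma=\tfrac12\eps^2(2K)^{-40}\bigl(3^{-7}+O(1/K)\bigr), \]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $\mathcal{V}_g$ be the common kernel of the operators $D_h$ for $h\neq g$,
and $P_u$ for terminals $u\notin\{u_1,\ldots,u_7\}$. It contains $\ker H$. By
(\ref{commute}), it is invariant under $H$ and under each $Q_i$ of $g$. We may
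identify it with $\R^{\Omega_g}\otimes W^{\otimes(N-7)}$, where $\Omega_g$ is the
set of colourings of $g$ and its terminals. All operators in (\ref{series})
act on the first factor only, so $S_g$ acts only on $u_1,\ldots,u_7$.

The set $\Omega_g$ is described by (I) and (II). So exchanging the two colours
other than $a_j$ at the single vertex $u_j$ is a symmetry, and $S_g$ commutes
with $Z_{a_j}^{u_j}$. These seven reflections have one-dimensional joint
eigenspaces in $W^{\otimes7}$, so $S_g$ is a polynomial in them. Renaming the
colours at each $u_j$ in (II) shows that the coefficients do not depend on the
type. Note that $\gamma$ is the normalised trace of
$S_g\prod_jZ_{a_j}^{u_j}$.

Let $S_g'$ be given by (\ref{series}) with $T_g-Q_{\ell+21}$ in place of $T_g$.
Its summands obey the same norm bounds. In this series $w_{\ell+21}$ is never
turned on, so $S'_g$ acts as the identity on $u_7$ and contributes nothing to
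$\gamma$. The difference $S'_g-S_g$ is the sum of all products
\[
\Pi\,Q_{\ell+i_0}R\,Q_{\ell+i_1}\cdots R\,Q_{\ell+i_k}\Pi
\qquad(1\leq i_0,\ldots,i_k\leq21)
\]
in which some index equals $21$. Since $R$ does not change the tail, such a
product vanishes unless $i_0=i_k=1$ and consecutive indices differ by at most
one. This forces $k\geq40$. The only such product with $k=40$ is $U^TU$, where
\[ U=Q_{\ell+21}R\,Q_{\ell+20}\cdots R\,Q_{\ell+1}\Pi. \]
Bounding the summands with $k\geq41$ in both series gives
\begin{equation}\label{leading}
S_g=S'_g-U^TU+O(\eps^2K^{-41}).
\end{equation}

Let $\phi\in W^{\otimes N}$ be a unit vector. Its component at height $\ell$ is
$\pm\eps\phi$. In computing $U\phi$, after $Q_{\ell+i}$ has been applied with
$i\leq20$, only the component at height $\ell+i$ matters. It is $-\frac12$ times
the previous component at height $\ell+i-1$, restricted to the colourings
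allowed by (II). At heights above $\ell$ we have $H=\kappa I+\sum_jP_{u_j}$ on
$\mathcal{V}_g$, so $R=K^{-1}(I+O(1/K))$ there. The last factor $Q_{\ell+21}$
imposes the restriction at $u_7$ and halves the squared norm. Therefore
\[ \|U\phi\|^2=\tfrac12\eps^2(2K)^{-40}\bigl(\|\chi\phi\|^2+O(1/K)\bigr), \]
where $\chi$ is the indicator that $u_j$ avoids colour $a_j$ for all $j$.

The compression to $W$ of the indicator of avoiding $a$ is $(2I-Z_a)/3$. So the
coefficient of $\prod_jZ_{a_j}^{u_j}$ in the compression of $\chi$ is $-3^{-7}$,
and the result follows from (\ref{leading}).
\end{proof}

From now on $K$ is large enough that $\gamma\geq c\eps^2$, where $c>0$ does not
depend on $\ell$.

Sum $S_g$ over the brooms of one term, with the multiplicities (\ref{mult}).
Since $\sum_aZ_a=0$, the summand $2^7$ contributes only for $J=\emptyset$. Since
$\sum_ac_j(a)=0$, the other summand contributes only for $J=\{1,\ldots,7\}$,
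where it gives $\gamma$ times the term. Hence
\begin{equation}\label{sum}
S:=\sum_gS_g=M\gamma_\emptyset I+\gamma A.
\end{equation}

\subsection{Combining the brooms}

\begin{lemma}\label{l:many}
If $M\eps\leq\frac18$ then $|\mu_i(L)-\mu_i(S)|\leq8M^3\eps^3$ for
$i=1,\ldots,2^N$.
\end{lemma}

\begin{proof}
For a unit vector $\phi\in\ker H$, put
\[ \xi_g=\sum_{k\geq1}(RT_g)^k\phi,\qquad\widehat\phi=\phi+\sum_g\xi_g. \]
Then $\Pi\xi_g=0$, $\|\xi_g\|\leq\eps$ and $\xi_g\in\mathcal{V}_g$. From
$\xi_g=RT_g(\phi+\xi_g)$ we obtain $(H-T_g)(\phi+\xi_g)=S_g\phi$. Summing over
$g$ gives
\[ L\widehat\phi=S\phi-r,\qquad\text{where } r=\sum_{g\neq h}T_g\xi_h. \]
If $g\neq h$ then $\xi_h\in\ker D_g$. So (\ref{basic}) gives
$\|T_g\xi_h\|\leq2\eps^2$ and $|\ip\phi{T_g\xi_h}|\leq2\eps^3$. It follows that
$\|r\|\leq2M^2\eps^2$ and
\begin{equation}\label{trial}
|\ip{\widehat\phi}{L\widehat\phi}-\ip\phi{S\phi}|
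=|\ip{\widehat\phi}r|\leq4M^3\eps^3.
\end{equation}
The map $\phi\mapsto\widehat\phi$ is linear and injective. Also
$1\leq\|\widehat\phi\|^2\leq1+M^2\eps^2$ and $\|S\|\leq4M\eps^2$. Hence the
Rayleigh quotient of $\widehat\phi$ is at most $\ip\phi{S\phi}+8M^3\eps^3$, and
the min-max principle gives the upper bound on $\mu_i(L)$.

For the lower bound, write any $f$ with $\Pi f=\phi$ as $\widehat\phi+\zeta$,
where $\Pi\zeta=0$. By (\ref{trial}) and Lemma~\ref{l:small},
\begin{align*}
\ip f{Lf}&\geq\ip\phi{S\phi}-4M^3\eps^3-2\ip\zeta r+\tfrac14\|\zeta\|^2\\
&\geq\ip\phi{S\phi}-4M^3\eps^3-4\|r\|^2
\ \geq\ \ip\phi{S\phi}-6M^3\eps^3.
\end{align*}
By scaling, and by Lemma~\ref{l:small} when $\Pi f=0$, we have
$L\succeq\Pi(S-6M^3\eps^3I)\Pi$. As $S\preceq0$, the $2^N$ smallest eigenvalues
of the right-hand side are the numbers $\mu_i(S)-6M^3\eps^3$.
\end{proof}

Choose the least $\ell\geq2$ such that $MK^{-\ell}\leq\frac18$ and
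$8M^3K^{-\ell}\leq c\eta$. Then $\ell=O(\log(2m/\eta))$. Lemma~\ref{l:head}
shows that $8M^3\eps^3\leq\eta\gamma$ and $\gamma\geq(\eta/m)^{O(1)}$. The
inequality in (b) follows from (\ref{split}), (\ref{sum}) and
Lemma~\ref{l:many}, with
\[ \alpha=M(\ell+21-\theta+\gamma_\emptyset). \]
The numbers $\theta$ and $\gamma_J$ are determined by one broom with its
terminals, and hence by matrices of order $O(\ell)$. The kernel of $H$ is
separated from its other eigenvalues by $\frac12$, and (\ref{series}) converges
geometrically. So these numbers can be approximated in the stated time, which
proves (b).

\subsection{The spectral gap}

It remains to prove (c). Each terminal is attached to at most $d'=6^7d$ brooms.
Given the colours of the terminals, the brooms are independent under $\pi$, and
each has between $2^K+\ell$ and $2^K+\ell+21$ colourings.

Let $\nu$ be the marginal of $\pi$ on the terminals. Under $\nu$, the
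conditional law of a terminal depends on at most $6d'$ others. It tends to the
uniform law as $K\to\infty$, uniformly in $\ell$ and in the conditioning. Fix
$K$ so large that any two of these conditional laws are within total variation
distance $1/(12d')$. By path coupling, the single-site heat-bath chain for $\nu$
contracts Hamming distance by a factor $1-1/(2N)$. So its spectral gap is at
least $1/(2N)$; see~\cite[Theorems 13.1 and 14.6]{LP}. Writing $\Var_Y$ for
variance conditional on all coordinates outside $Y$, this says that
\[ \Var_\nu h\leq2\sum_u\E_\nu\Var_uh. \]

Let $Y_u$ consist of $u$ and all brooms attached to it. For
$f\colon\Omega\to\R$, let $h$ be the conditional expectation of $f$ given the
terminals. Given the terminals other than $u$, the colouring of $Y_u$ is
independent of the remaining brooms. So $\E_\nu\Var_uh\leq\E\Var_{Y_u}f$, by
convexity. Next, group the brooms by their first terminals. The Efron--Stein
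inequality bounds the expected variance of $f$ given the terminals by
$\sum_u\E\Var_{Y_u}f$. Adding the two contributions,
\[ \Var_\pi f\leq3\sum_u\E\Var_{Y_u}f. \]

Given the colours outside $Y_u$, there are at most
$\sigma=3(2^K+\ell+21)^{d'}$ colourings of $Y_u$. They are connected by
single-site moves, since each path can be turned off from its far end, after
which $u$ and the leaves are free. Each move at $v$ has probability at least
$\frac13$ under $P_v$. Applying Cauchy--Schwarz along a path between two
colourings where $f$ is largest and smallest gives
\[ \E\Var_{Y_u}f\leq3\sigma^2\sum_{v\in Y_u}\E\Var_vf. \]
Each vertex lies in at most seven sets $Y_u$. So the spectral gap of $P$ is at
least $1/(63\sigma^2n)$, where $\sigma=\ell^{O(1)}$. The chain is therefore
irreducible, and it is aperiodic because every state has a loop. This completes
the proof of Theorem~\ref{t:transfer}. \qed

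\section{The complexity of the smallest eigenvalue}\label{s:complexity}

We first put Kitaev's construction into standard form. The device which bounds
the degree is due to Oliveira and Terhal~\cite{OT}.

\begin{lemma}\label{l:source}
There is a constant $d$ for which the following problem is QMA-hard. Given a
standard Hamiltonian $A$ of degree $d$ with $m$ terms, and a rational number
$t$, decide whether $\mu_1(A)\leq t$ or $\mu_1(A)\geq t+m^{-4}$.
\end{lemma}

\begin{proof}
Take a QMA verifier for an input $x$, with error at most $2^{-|x|}$ and gates
$U_1,\ldots,U_k$, where $k\geq|x|$. We may assume that it uses only NOT,
controlled-NOT, Toffoli and Hadamard gates~\cite{aharonov}. Pair each Hadamard
gate with a second one on a fresh ancilla, giving the gate
$\frac12(X+Z)\otimes(X+Z)$. After each original gate, swap its qubits with fresh
ancillas, using three controlled-NOT gates per swap. Now each qubit meets at
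most seven gates. Every gate is a symmetric involution, and is a linear
combination of tensor products of $I$, $X$ and $Z$ with coefficients in
$\frac14\mathbb{Z}$.

Add clock qubits $1,\ldots,k$, and let $A_0$ be the sum of the positive
semidefinite operators
\begin{gather*}
\pr0_i\,\pr1_{i+1}\quad(i<k),\qquad
\pr1_{i-1}\,(I-X_iU_i)\,\pr0_{i+1}\quad(i\leq k),\\
\pr0_{i(y)}\,\pr1_y\quad(y\text{ an ancilla}),\qquad
\pr1_k\,\pr0_{\mathrm{out}}.
\end{gather*}
Here $U_{i(y)}$ is the first gate to act on $y$, and factors with index $0$ or
$k+1$ are omitted. The span of the states with clock string $1^i0^{k-i}$,
$0\leq i\leq k$, is invariant, and $A_0\succeq I$ on its orthogonal complement.
On this span $A_0$ dominates Kitaev's Hamiltonian, whose smallest eigenvalue is
$\Omega(k^{-3})$ for a no-instance~\cite[Section 14.4]{KSV}. For a yes-instance,
the history state of a good witness is annihilated by every operator above
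except the last, so $\mu_1(A_0)\leq2^{-|x|}$.

Up to a known multiple of $I$, the operator $16A_0$ is a sum of signed strings
of $X$'s and $Z$'s, with repeats. Each string has between one and six factors,
and each qubit occurs in boundedly many strings. For each string, introduce an
\emph{$X$-group} and a \emph{$Z$-group}, each of eight new qubits. If the string
has an odd number of $Z$'s, append a $Z$ on a qubit of its $Z$-group. Then
append $X$'s on qubits of its $X$-group until it has seven factors.

A standard term with $z$ factors $3Z$ is $3^{(7+z)/2}$ times a signed string.
Each padded string has $z\in\{0,2,4,6\}$. So $\omega=3^{13/2}$ times the padded
string is a sum of at most $27$ standard terms, which we include in $A$. For
every seven qubits of an $X$-group, also include $27$ copies of
$-(\sqrt3X)^{\otimes7}$. For every seven qubits of a $Z$-group, include
$-(3Z)^{\otimes7}$. Each of these constraints has weight at least $\omega$, and
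$A$ has bounded degree.

Only one Pauli matrix acts on each new qubit, so we may replace it by a sign
$\pm1$. Within a group, all products of seven signs equal $1$ only when all
eight signs equal $1$. Any other choice raises the contribution of the group by
at least $2\omega$, and changes the contribution of its string by at most
$2\omega$ in norm. Hence the minimum is attained with all signs equal to $1$,
and $\mu_1(A)$ equals $16\omega\mu_1(A_0)$ plus a known constant. Since
$m\geq k$, the two cases differ by more than $2m^{-4}$ for all long inputs $x$.
This leaves room to choose a rational threshold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i) and (ii)]
First we prove membership of QMA, when degrees and list sizes are bounded.
Encode the colour of each vertex in a bounded number of qubits. Extend $P_v$ to
all bit strings as the projection onto the uniform vector on the colours
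available at $v$, controlled by the neighbours of $v$, and as zero if no colour
is available. To $\sum_vP_v$ add a diagonal penalty of $2n$ for each
monochromatic edge and each invalid code. The result is a local Hamiltonian
which preserves $\R^\Omega$ and equals $nP$ there. On the orthogonal complement
its eigenvalues are at least $2n$. So its smallest eigenvalue is $n\lmin$, and
estimating this is in QMA~\cite{KSV}.

For hardness in (i), apply Theorem~\ref{t:transfer} to the Hamiltonian of
Lemma~\ref{l:source}, with $\eta=m^{-4}/4$. The two cases become
\[
n\lmin\leq\alpha+\gamma(t+\eta)\qquad\text{and}\qquad
n\lmin\geq\alpha+\gamma(t+3\eta).
\]
These thresholds differ by at least $m^{-O(1)}$, and we can approximate them in
polynomial time. As $P$ has no negative eigenvalues and $|\Omega|\leq3^n$, the
mixing time is $O(n)$ times the inverse of the spectral
gap~\cite[Section 1.1]{DGU}. By Theorem~\ref{t:transfer}(c), this is at most
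$n^2(\log n)^{O(1)}$.

For (ii), take one of these instances, with vertices $v_1,\ldots,v_n$. Add
vertices $y_1,\ldots,y_s$, where $s\in\{qn,qn+1\}$ and $n+s$ is even. Join $y_i$
to $y_j$ when $0<|i-j|<q$. The new vertices have exactly $q!$ proper
$q$-colourings, each of period $q$. None of them can ever change colour, since
each lies in a $q$-clique. Join $v_i$ to $y_{q(i-1)+a}$ for every
$a\in\{1,\ldots,q\}\setminus\Lambda(v_i)$, and discard the lists.

The resulting graph is connected and has bounded degree, and the given colouring
extends to it. If $P'$ is the matrix of its colouring chain then $(n+s)P'$ is a
direct sum of $q!$ copies of $nP+sI$. Hardness follows.
\end{proof}

\subsection{Chains with fewer colours}

A local Hamiltonian is \emph{stoquastic} if its terms have real nonpositive
off-diagonal entries. Estimating the smallest eigenvalue of such a Hamiltonian
to inverse-polynomial accuracy is in AM~\cite{BDOT}.

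\begin{proof}[Proof of Theorem~\ref{t:main}(iii)]
Suppose that the transition graph of the chain is bipartite once its loops are
removed. Then $P$ is similar to the matrix obtained by negating its off-diagonal
entries. Make this change in each term of the local Hamiltonian built above. The
result is stoquastic, and its eigenvalues on the complement of $\R^\Omega$ are
at least $n$. So its smallest eigenvalue is still $n\lmin$. It therefore
suffices to show that every closed sequence of moves has even length. This is
clear for lists of size at most two, where each vertex must move an even number
of times.

For $3$-colourings we use edge signs, as in~\cite{CHJ}. For adjacent $u$ and
$v$, define $s_{uv}\in\{1,-1\}$ by $s_{uv}\equiv x_v-x_u\pmod3$. A vertex $v$
can move only if $s_{uv}$ has the same value for all neighbours $u$. Call this
value the sign of the move, and note that the move negates each $s_{uv}$. In a
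closed sequence, let $t_v$ be the sum of the signs of the moves at $v$. The net
change in $s_{uv}$ is $2t_u-2t_v$, which must be zero. Since $G$ is connected,
all $t_v$ are equal. The length of the sequence has the same parity as
$\sum_vt_v$, which is even because $n$ is even.
\end{proof}

We do not know the complexity of the problem for $3$-colourings of connected
graphs of odd order. Nor do we know whether Theorem~\ref{t:main}(ii) holds when
the chain is required to be irreducible.

\end{document}
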